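# HOW MUST TIES BE BROKEN TO MAKE THE STATE RELEVANCE WEIGHT SELF-CONSISTENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance bounds of approximate linear programming fit together when the state relevance weight equals the occupancy measure of the greedy policy that it produces. Le Tallec and Weber obtained such a weight for finite Markov decision processes, under a uniqueness hypothesis. We prove existence without this hypothesis and on Borel state spaces. The policy is exactly greedy and is described by $O(m^2)$ numbers, where $m$ is the number of features. If the features span the constants, it needs at most $m-1$ randomizations, and this bound is sharp. It needs none if the weight has no atoms. We also show that uniform tie-breaking works for every finite problem only in the case of state aggregation. Finally, if the weight may depend on time, exact self-consistency costs one linear program per time step.

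## 1. Introduction

The approximate linear program (ALP) of [1] fits a combination of $m$ features to the optimal cost-to-go, with an objective given by a state relevance weight $c$. De Farias and Van Roy [2] bound the error of the fit in a norm weighted by $c$. They bound the loss of the greedy policy $u$ in a norm weighted by its occupancy measure $\mu_{\nu,u}$. Le Tallec and Weber [3] therefore asked for a weight with $c=\mu_{\nu,u}$. Their Theorem 5.14 gives one for a finite Markov decision process (MDP), with ties broken uniformly, provided that the ALP has a unique optimum at an accumulation point of certain smoothed fixed points.

De Farias and Weber [4] later proved existence for a family of fixed point equations and proposed a stochastic approximation scheme, without a convergence proof (see the account in [6]). The existence question is raised again in [5]. Most recently, Li, Cire, Diamant and Sarhangian [6] proved existence in finite MDPs for a softmax policy built from the dual solution, and convergence when the smoothing is strong enough. Their policy is not greedy.

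In a finite MDP, existence with *unrestricted* random tie-breaking is a routine consequence of Kakutani's theorem, and we do not count it as a contribution. That argument may assign a separate lottery to every state, which defeats the purpose of a compact architecture. We determine how little tie-breaking is really needed.

After the definitions of Section 2, we show in Section 3 that the hypothesis of [3] cannot simply be deleted. Among architectures that contain the constants, its conclusion fails for every one except state aggregation. Section 4 contains the main result, Theorem 4.7. It gives a self-consistent weight on a Borel state space, with a greedy policy whose description and randomization are bounded in terms of $m$ alone. Section 5 is about computation. It gives an exact algorithm for fixed $m$, and a polynomial-time construction of time-dependent weights for every $m$.

Bounds on randomization are familiar for constrained MDPs, both countable [7] and Borel [8, 9]. Those results do not involve a fixed point, and they do not give a finitely parametrized policy. Our proof does not use them. It refines the smooth-then-pass-to-the-limit plan of [3].

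### 1.1. Borel Markov decision process framework.

The state space $\mathcal S$ is a standard Borel space. The controls form a finite set $U$, and a nonempty subset $U(x)$ is available in state $x$. Control $a$ has cost $g_a(x)$ and transition law $P_a(x,\cdot)$. The discount factor is $\alpha\in(0,1)$, the initial distribution is $\nu$, and the features are $\Phi(x)=(\phi_1(x),\dots,\phi_m(x))$. All data and policies are Borel in $x$. We write $c^TJ=\int J\,dc$ and $\|J\|_{1,c}=c^T|J|$.

A policy $u$ chooses $a$ in state $x$ with probability $u(a|x)$. Its transition kernel is $P_u$, its cost-to-go is $J_u$, and its occupancy measure is
$$\mu_{\nu,u}^T=(1-\alpha)\sum_{t\ge0}\alpha^t\nu^TP_u^t .$$
This is the only probability measure $c$ with $c^T=(1-\alpha)\nu^T+\alpha c^TP_u$. Let $T_uJ=g_u+\alpha P_uJ$ and $TJ=\min_a(g_a+\alpha P_aJ)$.

**Assumption 1.1.** *Some $r\in\mathbb R^m$ satisfies $\Phi r\le T\Phi r$. If $\mathcal S$ is infinite, we also assume:*

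*(i) there are a function $W\ge1$ and constants $C<\infty$ and $\beta<1$ with $|g_a|\le CW$, $|\phi_i|\le CW$, $\alpha P_aW\le\beta W$ and $\nu^TW<\infty$;*

*(ii) the features are linearly independent in $L^1(\nu)$.*

The first requirement holds if $g\ge0$, as in [3], or if the features span the constants. Condition (i) is the usual Lyapunov condition. It holds with $W=1$ for bounded data, and so for finite $\mathcal S$. Condition (ii) is used only in Lemma 4.3.

By (i), $T$ and $T_u$ are monotone contractions for the norm $\sup|J|/W$. The fixed point of $T$ is the optimal cost-to-go $J^*$. For $J$ of finite norm, $J\le TJ$ implies $J\le TJ\le J^*$.

## 2. The approximate linear program and self-consistent weights

Put
$$\Psi_a(x)=\alpha\int\Phi(y)P_a(x,dy),\qquad Q_r(x,a)=g_a(x)+\Psi_a(x)r .$$
The approximate linear program is
$$(ALP):\qquad \max_{r\in F}\ c^T\Phi r,\qquad F=\{r:\ \Phi(x)r\le Q_r(x,a)\ \ \forall x\in\mathcal S,\ a\in U(x)\}.$$
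The set $F$ is nonempty, closed and convex. Let $R(c)$ be the set of optimal solutions. A control is *greedy* for $r$ at $x$ if it minimizes $Q_r(x,\cdot)$. A policy is greedy for $r$ if it uses only greedy controls, in every state.

**Definition 2.1.** A triple $(c,r,u)$ is *self-consistent* if
$$r\in R(c),\qquad u\text{ is greedy for }r,\qquad c=\mu_{\nu,u}.$$
Let $n_u(x)$ be the number of controls with $u(a|x)>0$. The *number of randomizations* is
$$N(c,u)=\sum_{x:\ c(\{x\})>0}(n_u(x)-1).$$

Equation (5.1) of [3] is the case in which $u$ is uniform over the greedy controls. The performance bound of [2], which motivates that equation, holds for any tie-breaking.

**Proposition 2.2.** *If $(c,r,u)$ is self-consistent, then*
$$\|J_u-J^*\|_{1,\nu}\le\frac1{1-\alpha}\min_{r'\in F}\|J^*-\Phi r'\|_{1,c}. \tag{2.1}$$

*Proof.* We have $J_u-\Phi r=\sum_t\alpha^tP_u^t(T_u\Phi r-\Phi r)$ and $\Phi r\le T\Phi r=T_u\Phi r\le J^*$. Hence
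$$(1-\alpha)\nu^T(J_u-J^*)\le(1-\alpha)\nu^T(J_u-\Phi r)\le c^T(J^*-\Phi r).$$
The last expression is the minimum in (2.1), because $r\in R(c)$. □

This minimum is the quantity that the approximation bounds of [2] control.

## 3. Two simple ways to break ties

The obvious choices are to break ties uniformly or deterministically. We say that the span $V$ of the features is a *state aggregation* if it consists of all the functions that are constant on the cells of some partition of $\mathcal S$. Aggregation was already recognized as an easier case in [4]. It is in fact the only case in which either choice always works.

**Theorem 3.1.** *Fix a finite $\mathcal S$, a discount factor $\alpha$, and features whose span $V$ contains the constants. The following are equivalent.*

*(a) $V$ is a state aggregation.*

*(b) For every MDP on $\mathcal S$ and every $\nu$, some self-consistent triple breaks ties uniformly.*

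*(c) For every MDP on $\mathcal S$ and every $\nu$, some self-consistent triple has a deterministic policy.*

*Moreover, for every $m\ge2$ there is an instance with $m$ features spanning the constants in which every self-consistent triple has $N(c,u)=m-1$.*

*Proof.* Assume (a). The set $\{J\in V:J\le TJ\}$ is a nonempty polyhedron, bounded above and closed under pointwise maxima. It therefore has a greatest element $\Phi r$, and $r\in R(c)$ for all $c\ge0$. Any greedy $u$, together with $c=\mu_{\nu,u}$, gives a self-consistent triple. This proves (b) and (c).

Assume that (a) fails, and choose one state for each distinct row $\Phi(x)$. These rows are linearly dependent, since otherwise (a) would hold. Take a minimal dependent subset, and write its linear relation as $p^T\Phi=p'^T\Phi$, where $p,p'\ge0$ have disjoint supports $A$ and $B$. Since $V$ contains the constants, we can scale $p$ and $p'$ to be probability vectors. The rows are distinct, so after exchanging $A$ and $B$ if necessary we have $A=\{x_0,\dots,x_k\}$ with $k\ge1$. By minimality, every function $J$ on $A\cup B$ with $p^TJ=p'^TJ$ extends to an element of $V$.

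Let $\sigma_i=\delta_{x_i}-\delta_{x_0}$, let $\eta>0$ be small, and define an MDP as follows.

- The cost is $0$ on $B$ and $1$ elsewhere.
- States outside $A$ are absorbing.
- From $x_0$, the next state has law $p$.
- At $x_i$, $i\ge1$, there are two controls, with laws $p+\eta\sigma_i$ and $p-2\eta\sigma_i$.
- The initial distribution is $\nu=(p+p')/2$.

Let $(c,r,u)$ be self-consistent, let $J=\Phi r$, and let $t_i$ be the probability of the first control at $x_i$. We have $c(A)=1/2$, so the equation for the occupancy measure gives
$$c=\nu+\sigma,\qquad \sigma=\alpha\eta\sum_{i=1}^kc(x_i)(3t_i-2)\sigma_i .$$
Since $u$ is greedy,
$$(3t_i-2)\sigma_i^TJ=\min(\sigma_i^TJ,\,-2\sigma_i^TJ)\le0 .$$
Feasibility gives $J\le0$ on $B$, hence $\nu^TJ=p'^TJ\le0$. The optimal value $c^TJ$ is therefore at most $0$.

Now let $J'=\sigma/p$ on $A$ and $J'=0$ on $B$. Then $p^TJ'=0=p'^TJ'$, so $J'$ extends to an element of $V$. A small positive multiple of $J'$ is feasible, because the cost is $1$ outside $B$. Thus
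$$0\ge c^TJ'=\sum_{x\in A}\sigma(x)^2/p(x),$$
and $\sigma=0$. The $\sigma_i$ are independent and $c(x_i)>0$, so $t_i=2/3$ for every $i$. This rules out (b) and (c), and shows that $N(c,u)=k$.

For the last assertion, take $m+1$ states whose rows are the unit vectors of $\mathbb R^m$ and their average. Then $k=m-1$. □

The costs in this construction are nonnegative and do not depend on the control, as required in [3].

## 4. Finding a self-consistent weight

### 4.1. Lexicographic policies.

A *score* is a real Borel function $\xi_a(x)$, fixed in advance and used to break ties. Put
$$\psi_a(x)=(g_a(x),\Psi_a(x),\xi_a(x))\in\mathbb R^{m+2}.$$

**Definition 4.1.** A policy is *$\xi$-lexicographic* if there are $k\le m+2$ and vectors $w_0,\dots,w_k\in\mathbb R^{m+2}$ such that it acts as follows in every state $x$. It retains the controls for which $(w_1\cdot\psi_a(x),\dots,w_k\cdot\psi_a(x))$ is lexicographically smallest. It then draws one of them with probability proportional to $\exp(-w_0\cdot\psi_a(x))$.

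Such a policy is stored in at most $(m+2)(m+3)$ real numbers. Running it requires only the score and the usual one-step lookahead.

**Lemma 4.2.** *Every sequence of policies $u_n(a|x)\propto\exp(-\theta_n\cdot\psi_a(x))$ has a subsequence that converges, at every $(x,a)$, to a $\xi$-lexicographic policy.*

*Proof.* We use the sequential compactness of the astral space of Dudík, Schapire and Telgarsky [10], and recall its short proof. The claim is that, along a subsequence, there are $w_0,\dots,w_k$ with $k\le m+2$ such that for every vector $z$:

- if $w_1\cdot z,\dots,w_k\cdot z$ all vanish, then $\theta_n\cdot z\to w_0\cdot z$;
- otherwise $\theta_n\cdot z\to\pm\infty$, with the sign of the first nonzero term.

We argue by induction on the dimension. If $(\theta_n)$ has a convergent subsequence, take $k=0$ and let $w_0$ be its limit. Otherwise $|\theta_n|\to\infty$, and we may assume $\theta_n/|\theta_n|\to w_1$. This settles every $z\notin w_1^\perp$. For $z\in w_1^\perp$, apply the induction hypothesis to the projections of $\theta_n$ on $w_1^\perp$.

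It remains to pass to the limit, term by term, in
$$u_n(a|x)^{-1}=\sum_{b\in U(x)}\exp\big(\theta_n\cdot(\psi_a(x)-\psi_b(x))\big).\qquad\square$$

A single subsequence serves all states, even when $\mathcal S$ is uncountable.

### 4.2. A smoothed fixed point.

**Lemma 4.3.** *There is a compact convex $K\subset F$ that meets $R(\mu_{\nu,u})$ for every policy $u$. If $\mathcal S$ is finite, $K$ can be chosen to meet $R(c)$ for every $c\ge0$.*

*Proof.* If $\mathcal S$ is finite, write the polyhedron $F$ as the sum of a polytope $K$ and a cone. Since $\Phi r\le J^*$ on $F$, every $h$ in the cone has $\Phi h\le0$. The maximum is thus attained in $K$.

Otherwise fix $r_0\in F$. Every $c=\mu_{\nu,u}$ satisfies $c\ge(1-\alpha)\nu$ and $c^TW\le\nu^TW/(1-\beta)$. So there is a constant $M$, independent of $u$, such that every $r\in F$ with $c^T\Phi r\ge c^T\Phi r_0$ satisfies
$$(1-\alpha)\|J^*-\Phi r\|_{1,\nu}\le c^T(J^*-\Phi r)\le c^T(J^*-\Phi r_0)\le M .$$
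Take $K=\{r\in F:(1-\alpha)\|J^*-\Phi r\|_{1,\nu}\le M\}$, which is compact by (ii). □

**Lemma 4.4.** *If $u_n(a|x)\to u(a|x)$ for all $(x,a)$, then $\mu_{\nu,u_n}^T\Phi\to\mu_{\nu,u}^T\Phi$.*

*Proof.* The functions $\alpha^tP_{u_n}^t\phi_i$ are bounded in absolute value by $C\beta^tW$. By induction on $t$ and dominated convergence, they converge pointwise to $\alpha^tP_u^t\phi_i$. Dominated convergence also lets us integrate against $\nu$ and sum over $t$. □

We smooth on two scales, so that the score is negligible next to $Q_r$ but still dominates the noise:
$$u_r^n(a|x)\ \propto\ \exp\big(-n^2Q_r(x,a)-n\,\xi_a(x)\big). \tag{4.1}$$

**Proposition 4.5.** *For every $n$ there is $r_n\in K$ with $r_n\in R(c_n)$, where $c_n$ is the occupancy measure of $u^n_{r_n}$.*

*Proof.* By Lemma 4.4, the vector $z(r)=\mu_{\nu,u_r^n}^T\Phi$ is continuous in $r$. The correspondence $r\mapsto\arg\max_{r'\in K}z(r)r'$ on $K$ therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. By Lemma 4.3, it is optimal over all of $F$. □

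### 4.3. Scores that leave few ties.

Removing ties by a small perturbation is a classical idea, used against degeneracy in linear programming and in Harsanyi's purification theorem [11]. Here one perturbation must work for all coefficient vectors at once.

Fix an injective Borel labelling $\tau:\mathcal S\times U\to[0,1]$, which exists because $\mathcal S$ is standard Borel. For $\lambda\in\mathbb R$, let
$$\xi^\lambda_a(x)=e^{\lambda\tau(x,a)} .$$
Let $q$ be the occupancy measure of the policy that is uniform on $U(x)$. The law of the state at time $t$ under any policy is at most $|U|^t$ times its law under this one. Hence $\mu_{\nu,u}\ll q$ for all $u$.

A *comparison* is a triple $e=(x,a,b)$ with $a\ne b$ in $U(x)$. Write
$$\Delta_e\xi=\xi_a(x)-\xi_b(x),\qquad \Delta_e\Psi=\Psi_a(x)-\Psi_b(x).$$
For a subspace $L\subset\mathbb R^m$, let $\kappa(L)$ be the rank of the linear map that sends $s\in L$ to the function $e\mapsto\Delta_e\Psi s$. Clearly $\kappa(L)\le\dim L$. If the features span the constants, then $\kappa(L)\le m-1$, because $\Phi s=1$ implies $\Delta_e\Psi s=0$ for all $e$.

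A Borel family of nonempty sets $D(x)\subset U(x)$ is *$L$-tied* for $\xi$ if every finite subsystem of
$$\Delta_e\xi+\Delta_e\Psi s=0,\qquad e=(x,a,b),\quad x\in\mathcal S,\quad a\ne b\in D(x), \tag{4.2}$$
has a solution $s\in L$.

**Lemma 4.6.** *Fix $L$. For Lebesgue-almost every $\lambda$, every family $D$ that is $L$-tied for $\xi^\lambda$ has the following two properties. First, $|D(x)|=1$ for $q$-almost every $x$ that is not an atom of $q$. Second,*
$$\sum_{x:\ q(\{x\})>0}(|D(x)|-1)\le\kappa(L).$$

*Proof.* Let $k=\kappa(L)+1$. Call comparisons $e_i=(x_i,a_i,b_i)$, $i\le k$, *independent* if the signed measures $\delta_{(x_i,a_i)}-\delta_{(x_i,b_i)}$ are linearly independent. Let $Z_\lambda\subset\mathcal S^k$ be the set of tuples $(x_1,\dots,x_k)$ that carry independent comparisons $e_1,\dots,e_k$ for which the system
$$\Delta_{e_i}\xi^\lambda+\Delta_{e_i}\Psi s=0,\qquad i\le k, \tag{4.3}$$
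is solvable in $L$.

The set $\{(\lambda,\mathbf x):\mathbf x\in Z_\lambda\}$ is Borel. Indeed, there are finitely many choices of controls. For each choice, independence depends only on which $x_i$ coincide, and solvability is a rank condition.

Fix independent comparisons. The vectors $(\Delta_{e_i}\Psi s)_{i\le k}$, $s\in L$, form a proper subspace of $\mathbb R^k$. Choose $y\ne0$ orthogonal to it. Then (4.3) implies
$$\sum_iy_i\big(e^{\lambda\tau(x_i,a_i)}-e^{\lambda\tau(x_i,b_i)}\big)=0 .$$
By independence and the injectivity of $\tau$, the left side is a nonzero exponential sum in $\lambda$. It has finitely many real zeros. Each tuple therefore lies in $Z_\lambda$ for only finitely many $\lambda$. By Fubini's theorem, $q^{\otimes k}(Z_\lambda)=0$ for almost every $\lambda$.

Fix such a $\lambda$ and an $L$-tied family $D$. Let $X$ be the set of states with $q(\{x\})=0$ and $|D(x)|\ge2$. Comparisons at distinct states are independent, so every tuple of distinct points of $X$ lies in $Z_\lambda$. The tuples of $X^k$ with a repeated entry form a null set. Hence $q(X)^k=0$.

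Finally, at each atom $x$, compare one element of $D(x)$ with each of the others. All these comparisons together are independent. If there were $k$ of them, their states would form a point of $Z_\lambda$ of positive mass, which is impossible. □

### 4.4. Existence of a fixed point for the greedy policy.

**Theorem 4.7.** *Under Assumption 1.1, for every score $\xi$ there is a self-consistent triple $(c,r,u)$ in which $u$ is $\xi$-lexicographic and the following hold.*

*(a) Let $\xi=\xi^\lambda$, with $\lambda$ outside a Lebesgue-null set. Then $n_u(x)=1$ for $c$-almost every $x$ that is not an atom of $c$, and $N(c,u)\le m$. If the features span the constants, then $N(c,u)\le m-1$. If $\mathcal S$ is finite, then also $N(c,u)\le\dim R(c)$.*

*(b) If $\mathcal S$ is finite, there is $s\in\mathbb R^m$ such that, in every state, $u$ uses exactly the minimizers of $\xi_a(x)+\Psi_a(x)s$ among the greedy controls.*

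*(c) If $\mathcal S$ is finite, $\xi=0$ and $R(c)$ is a single point, then $u$ breaks ties uniformly.*

*Proof.* *Step 1: the limit.* Take $r_n$ and $c_n$ from Proposition 4.5, and let $u_n=u^n_{r_n}$. These policies have the form required in Lemma 4.2, with $\theta_n=(n^2,n^2r_n,n)$. Along a subsequence, $r_n\to r\in K$ and $u_n$ converges everywhere to a $\xi$-lexicographic policy $u$.

Put $c=\mu_{\nu,u}$. Lemma 4.4 gives $c_n^T\Phi\to c^T\Phi$. Passing to the limit in $c_n^T\Phi r_n\ge c_n^T\Phi r'$, for each $r'\in F$, shows that $r\in R(c)$. If $Q_r(x,a)>Q_r(x,b)$, then (4.1) gives $u_n(a|x)/u_n(b|x)\to0$, so $u(a|x)=0$. Thus $u$ is greedy for $r$, and the triple is self-consistent.

*Step 2: a subspace.* If $\mathcal S$ is infinite, let $L=\mathbb R^m$. If $\mathcal S$ is finite, each $R(c_n)$ is one of the finitely many faces of $F$. We pass to a subsequence on which it is a fixed face $G$, and let $L$ be the linear space parallel to $G$. Then $r\in G$. Also $G\subset R(c)$, by passing to the limit as in Step 1, so $\dim L\le\dim R(c)$. In both cases,
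$$s_n:=n(r_n-r)\in L .$$

*Step 3: the remaining ties.* Let $e=(x,a,b)$, where $a$ and $b$ are both greedy for $r$. Then $Q_{r_n}(x,a)-Q_{r_n}(x,b)=\Delta_e\Psi(r_n-r)$, and so
$$\log\frac{u_n(b|x)}{u_n(a|x)}=n\,(\Delta_e\xi+\Delta_e\Psi s_n). \tag{4.4}$$
Let $D(x)$ be the support of $u(\cdot|x)$. For $a,b\in D(x)$, the left side of (4.4) has a finite limit, so
$$\Delta_e\xi+\Delta_e\Psi s_n=O(1/n). \tag{4.5}$$
For any finite set of such comparisons, the vector $(-\Delta_e\xi)_e$ thus lies in the closure of $\{(\Delta_e\Psi s)_e:s\in L\}$. This is a finite-dimensional subspace, so it is closed. Hence $D$ is $L$-tied.

Only finitely many subspaces $L$ can occur, and their list does not depend on $\lambda$. Exclude the null sets that Lemma 4.6 attaches to them. Since $c\ll q$, every atom of $c$ is an atom of $q$, and the other atoms of $q$ form a $c$-null set. Lemma 4.6 and the bounds on $\kappa(L)$ now give (a).

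*Step 4: finite state spaces.* Here (4.2) is a finite linear system, solvable in $L$. By (4.5), it has solutions $s_n'\in L$ with $|s_n'-s_n|=O(1/n)$. If $b\in D(x)$ and $a\notin D(x)$ is greedy, then (4.4) tends to $+\infty$. Replacing $s_n$ by $s_n'$ changes its right side by $O(1)$. So for large $n$ we have $\Delta_e\xi+\Delta_e\Psi s_n'>0$ for all these finitely many comparisons. Taking $s=s_n'$ proves (b).

If $R(c)$ is a single point, then $r_n=r$ along the subsequence. With $\xi=0$, (4.4) shows that all greedy controls are equally likely. This proves (c). □

Part (c) recovers the conclusion of [3, Theorem 5.14] under the corresponding hypothesis on our limit point. Part (a) describes what happens without that hypothesis: each dimension of the optimal set costs at most one randomization. By Theorem 3.1, the bound $m-1$ cannot be lowered. By (a) and (b), a finite MDP needs only $r$, $s$, $\lambda$ and at most $m$ exceptional states with their probabilities.

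When no single state carries much weight, the two simple rules of Section 3 come close to working.

**Corollary 4.8.** *For the triple of Theorem 4.7(a), some deterministic policy $v$ is greedy for $r$ and satisfies, in total variation norm,*
$$\|c-\mu_{\nu,v}\|_1\le\frac{\alpha m}{1-\alpha}\,\sup_xc(\{x\}).$$
*In particular, $(c,r,v)$ is self-consistent if $c$ has no atoms.*

*Proof.* Let $v$ choose the first most probable control of $u$. We have
$$c^T-\mu_{\nu,v}^T=\alpha c^T(P_u-P_v)\sum_t\alpha^tP_v^t .$$
Moreover,
$$\|c^T(P_u-P_v)\|_1\le\int2(1-1/n_u)\,dc\le\int(n_u-1)\,dc\le m\sup_xc(\{x\}).\qquad\square$$

**Corollary 4.9.** *Suppose that $q$ has no atoms. For almost every $\lambda$ and every $\varepsilon>0$, the MDP with costs $g+\varepsilon\xi^\lambda$ has a pair $(c,r)$ that is self-consistent with every policy greedy for $r$, including the uniform one.*

*Proof.* The score $\xi^\lambda$ is positive and bounded, so the perturbed problem satisfies Assumption 1.1. It has a self-consistent triple $(c,r,u)$ by Theorem 4.7. A tie between two greedy controls reads
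$$\Delta_e\xi^\lambda+(\Delta_eg+\Delta_e\Psi r)/\varepsilon=0 .$$
The proof of Lemma 4.6 uses only the measurability of $\Psi$. It therefore applies with $(g,\Psi)$ in place of $\Psi$ and $L=\mathbb R^{m+1}$, and shows that ties occur on a $q$-null set. Changing $u$ on that set does not change its occupancy measure. □

## 5. Computing self-consistent weights

In this section $\mathcal S$ is finite. Running times refer to rational data given explicitly.

### 5.1. An exact algorithm for few features.

**Proposition 5.1.** *There is a rational self-consistent triple. For fixed $m$, one can be found in polynomial time.*

*Proof.* For $r\in F$, consider variables $y(x,a)\ge0$ supported on the greedy pairs, and $z(x,a)\ge0$ supported on the constraints of $F$ that are active at $r$. With $c(x)=\sum_ay(x,a)$, impose
$$c=(1-\alpha)\nu+\alpha\sum_{x,a}y(x,a)P_a(x,\cdot),\qquad c^T\Phi=\sum_{x,a}z(x,a)(\Phi(x)-\Psi_a(x)).$$
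The first equation says that $c=\mu_{\nu,u}$ for $u(a|x)=y(x,a)/c(x)$, completed greedily where $c(x)=0$. The second is solvable in $z$ exactly when $r\in R(c)$. So this linear system is solvable exactly when $r$ belongs to a self-consistent triple.

The system depends on $r$ only through the signs of the affine functions $Q_r(x,a)-Q_r(x,b)$ and $Q_r(x,a)-\Phi(x)r$. For fixed $m$, these take $O((|\mathcal S||U|^2)^m)$ sign patterns. We list the patterns, with a rational point for each, by adding one function at a time and solving linear programs. We then test the system at each listed point of $F$. By Theorem 4.7, one test succeeds. □

### 5.2. Weights that depend on time.

This enumeration is exponential in $m$. The difficulty disappears if each transition has its own weight.

**Definition 5.2.** Let $c_0=\nu$. A *self-consistent path* is a sequence $(c_t,r_t,u_t)_{t\ge1}$ with
$$r_t\in R(c_t),\qquad u_t\text{ greedy for }r_t,\qquad c_t^T=c_{t-1}^TP_{u_t}.$$

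Thus $c_t$ is the law of the state at time $t$ under the nonstationary policy $\pi=(u_1,u_2,\dots)$. The definition is still circular, but each step is now the optimality condition of a linear program. For a probability vector $\rho$, consider
$$(LP_\rho):\qquad\max_{r\in F,\ w}\ \rho^Tw\qquad\text{subject to}\quad w(x)\le Q_r(x,a)\quad\forall x,\ a\in U(x).$$
When $\rho$ is a point mass, this is the kind of saddle point problem that O'Donoghue, Wang and Boyd [12] solve online at each visited state. We solve it offline, for the whole distribution, and read the weight from its multipliers. Building a policy forward in time is also the idea behind forward training in [13].

**Theorem 5.3.** *A self-consistent path always exists, and its step $t$ is obtained by solving $(LP_{c_{t-1}})$. The first $H$ steps can be computed in time polynomial in $H$ and the size of the data, with no restriction on $m$. Every self-consistent path satisfies*
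$$\|J_\pi-J^*\|_{1,\nu}\le\sum_{t\ge1}\alpha^t\min_{r\in F}\|J^*-\Phi r\|_{1,c_t}\le\frac1{1-\alpha}\min_{r\in F}\|J^*-\Phi r\|_{1,\mu_{\nu,\pi}}, \tag{5.1}$$
*where $\mu_{\nu,\pi}=(1-\alpha)\sum_{t\ge0}\alpha^tc_t$.*

*Proof.* The program $(LP_\rho)$ is feasible, and it is bounded because $w\le T\Phi r\le J^*$. Let $(r,w)$ be optimal, and let $y\ge0$ be optimal multipliers of the constraints $w(x)\le Q_r(x,a)$. Then $(r,w)$ maximizes
$$\rho^Tw+\sum_{x,a}y(x,a)(Q_r(x,a)-w(x))$$
over $F\times\mathbb R^{\mathcal S}$.

Maximality in $w$ gives $\sum_ay(x,a)=\rho(x)$. Put $u(a|x)=y(x,a)/\rho(x)$, completed greedily where $\rho(x)=0$. If $y(x,a)>0$, complementary slackness gives $Q_r(x,a)=w(x)\le\min_bQ_r(x,b)$. So $u$ is greedy. The part of the Lagrangian that depends on $r$ is $\alpha\rho^TP_u\Phi r$, so $r\in R(c)$ for $c^T=\rho^TP_u$. This is one step of the path.

In the dual program, $\rho$ appears only on the right-hand side. If we use basic dual solutions, $c_t$ is the image of $c_{t-1}$ under a rational matrix whose bit size is polynomial in the original data. The bit size of $c_t$ therefore grows at most linearly in $t$, which gives the running time.

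Finally, telescoping gives
$$\nu^T(J_\pi-J^*)=\sum_{t\ge1}\alpha^{t-1}c_{t-1}^T(T_{u_t}J^*-J^*),$$
and
$$c_{t-1}^T(T_{u_t}J^*-J^*)=\alpha c_t^T(J^*-\Phi r_t)+c_{t-1}^T(T_{u_t}\Phi r_t-J^*). \tag{5.2}$$
The last term is nonpositive and $r_t\in R(c_t)$, which proves the first inequality of (5.1). The second follows by using the same $r$ in every term. □

So a path has a guarantee of the same form as (2.1), and a different $r$ may be used to bound each term.

### 5.3. A convergent iteration.

Algorithm A of [3] alternates between solving the ALP and recomputing the weight, with no guarantee of convergence. A damped version does converge when it is applied to one transition at a time. Let $\rho$ be the current state distribution, let $\delta,\eta>0$, and let $K$ be as in Lemma 4.3.

**Algorithm B**

1. Choose $r\in K$ and set $k=0$.
2. Let $u(a|x)\propto e^{-Q_r(x,a)/\delta}$ and $c^T=\rho^TP_u$.
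3. Solve the ALP to obtain $\tilde r\in K\cap R(c)$. If $c^T\Phi(\tilde r-r)\le\eta$, return $(c,r,u)$.
4. Replace $r$ by $r+\frac2{k+2}(\tilde r-r)$, increase $k$ by one, and go to step 2.

**Proposition 5.4.** *Let $\Lambda=\max_{r,r'\in K}\|\Phi(r-r')\|_\infty$. For all $\delta,\eta>0$, Algorithm B stops after at most $8\Lambda^2/(\delta\eta)+4$ solutions of the ALP. If it is run successively with $\rho=c_0,c_1,\dots$, the resulting policy satisfies the bounds of (5.1) up to an additive term $(\alpha\eta+\delta\log|U|)/(1-\alpha)$.*

The proof is in the appendix. The number of iterations depends on the MDP and the features only through $\Lambda$. No minimal amount of smoothing is required.

## 6. Conclusion

Self-consistent weights exist on Borel state spaces without any uniqueness hypothesis. The tie-breaking that they require is controlled by the number of features, whatever the number of states. For architectures containing the constants, $m-1$ randomizations are sufficient and sometimes necessary. Our polynomial-time result for growing $m$ concerns time-dependent weights only. We give no such algorithm for a single stationary weight, and we do not treat infinite control sets.

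## 7. Appendix

### 7.1. Proof of Proposition 5.4.

Consider
$$f(r)=-\frac\delta\alpha\sum_x\rho(x)\log\sum_{a\in U(x)}e^{-Q_r(x,a)/\delta}.$$
Its gradient is $c^T\Phi$, with $c$ as in step 2. Its second derivative in a direction $h\in K-K$ is
$$-\frac1{\alpha\delta}\sum_x\rho(x)\operatorname{Var}_{a\sim u(\cdot|x)}(\Psi_a(x)h)\ \in\ [-M,0],\qquad M=\Lambda^2/\delta .$$
Algorithm B is therefore the Frank–Wolfe method for the concave function $f$, and we follow the standard analysis [14]. If $\Lambda=0$ the algorithm stops at once, so assume $\Lambda>0$.

At iteration $k$, let $d_k$ be the quantity tested in step 3, let $\epsilon_k=\max_Kf-f(r)$, and let $\gamma_k=2/(k+2)$. Concavity gives $\epsilon_k\le d_k$. Taylor's formula gives
$$\epsilon_{k+1}\le\epsilon_k-\gamma_kd_k+M\gamma_k^2/2 . \tag{7.1}$$
By induction, $\epsilon_k\le2M/(k+2)$ for $k\ge1$.

Let $n=\lceil4M/\eta\rceil$, and suppose that the test fails for all $k\le2n+1$. Sum (7.1) over $n\le k\le2n+1$. On this range $\sum\gamma_k\ge1$ and $\sum\gamma_k^2\le4/(n+2)$, so
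$$\eta<\sum_k\gamma_kd_k\le\frac{4M}{n+2}<\eta ,$$
a contradiction. The number of ALP solutions is thus at most $2n+2\le8M/\eta+4$.

At termination, $c^T(J^*-\Phi r)$ exceeds its minimum over $F$ by at most $\eta$. Moreover, $T_u\Phi r(x)$ equals $-\delta\log\sum_ae^{-Q_r(x,a)/\delta}$ plus $\delta$ times the entropy of $u(\cdot|x)$. Hence
$$T_u\Phi r\le T\Phi r+\delta\log|U|\le J^*+\delta\log|U| .$$
Inserting these two bounds in (5.2) and summing over $t$ proves the claim. □
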